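# The Robustness of Sparse Linear Classifiers Falls in Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning makes classifiers cheaper, but it can destroy their adversarial robustness before it harms their accuracy. This paper asks how many nonzero weights are needed to keep a given fraction of the $l_\infty$ robust radius of a $c$-class linear classifier. The worst-case answer is a staircase. Keeping any fraction strictly between $1/(2k+1)$ and $1/(2k-1)$ takes $c^{1+1/k+o(1)}$ weights, whatever the input dimension and the weight norms. Thus keeping 34% of the radius has the same quadratic exponent as keeping 99%, whereas 33% has exponent $3/2$. Accuracy alone survives with polylogarithmically many weights per class. Nonlinear networks behave differently: with one max-pooling layer and two ReLU layers, polylogarithmically many weights per class keep almost the whole radius.

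## 1 Introduction

Guo et al. [1] studied how the sparsity of a classifier relates to its adversarial robustness. For multi-class linear models, they bounded the accuracy under $l_\infty$ attacks through the $l_1$ norms of the centred weight vectors, and read this as evidence that robustness favours sparsity. They also observed "over-pruning": a heavily pruned deep neural network (DNN) can stay accurate while losing robustness. This raises a question that does not depend on any pruning algorithm. *Given a robust multi-class linear classifier, how sparse can a replacement be, and how much of the robust radius must it give up?*

With two classes there is little conflict, since sampling the weights preserves the normalized margin up to a small additive error. With many classes, robustness is governed by all the differences $\mathbf w_i-\mathbf w_j$. These may have very different sizes, and the sparse vectors must reproduce each difference at its own scale.

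We determine the exponent of the resulting trade-off, which jumps at the fractions $1/3,1/5,1/7,\dots$ of the original radius. The lower bound holds for every linear replacement, including one retrained from scratch. The upper bound is a randomized construction that never sees the data. We then show that a constant-depth nonlinear network avoids the trade-off.

## 2 Related Works

Sparsifying a single predictor by sampling goes back to Maurey; see Shalev-Shwartz and Srebro [2]. Grønlund et al. [3] settled the binary margin problem: on $N$ points, losing $\gamma$ in normalized margin takes $\Theta(\gamma^{-2}\log(N\gamma^2))$ weights in the nontrivial range. Balda et al. [4] compress multi-class models under $l_\infty$ attacks, assuming effective sparsity and a margin relative to the largest column norm. We assume neither. Sparsifiers for $l_1$ [5, 6] preserve all the distances $\|\mathbf w_i-\mathbf w_j\|_1$ with $O(c)$ coordinates at fixed accuracy, which still allows order $c^2$ nonzero entries. We know of no earlier subquadratic upper bound or polynomially superlinear lower bound for the problem considered here.

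The pairing of $2k-1$ with $1+1/k$ is familiar from distance oracles [7]. Its optimality there rests in general on the Erdős girth conjecture. Our lower bound is unconditional, and its classes lie on a path.

Our upper bounds borrow several ideas from metric geometry: slowly varying partitions of unity [8], summing volume growth over scales [9], merging cuts that agree on a small set [10], and sparse covers [11].

## 3 Sparsity and Robust Radius of Classifiers

Inputs lie in $[-1,1]^n$ and there are $c\ge2$ classes. A classifier $g$ is *$\epsilon$-robust* at $(\mathbf x,y)$ if $g_y(\mathbf x')>g_j(\mathbf x')$ whenever $j\ne y$ and $\|\mathbf x'-\mathbf x\|_\infty\le\epsilon$. Let $r_\infty(g;\epsilon)$ be the probability of this event under the data distribution. This is the metric $r_\infty$ of [1], with the optimal attack in place of the fast gradient sign attack. Throughout, $\epsilon,\delta\in(0,1)$.

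For a linear classifier $(W,\mathbf b)$ with columns $\mathbf w_j$, put $d(i,j)=\|\mathbf w_i-\mathbf w_j\|_1$. It is $\epsilon$-robust at $(\mathbf x,y)$ exactly when

$$(\mathbf w_y-\mathbf w_j)^T\mathbf x+b_y-b_j>\epsilon\, d(y,j)\quad\text{for all }j\neq y.\tag{1}$$

We write $\|W\|_0$ for the number of nonzero entries. A replacement may use any support and any values.

### 3.1 Linear Models

We begin with the obstruction. The weights that separate nearby classes must be switched off again to keep the model sparse, and larger ones must be switched on to separate distant classes. The attacker profits from both changes.

**Theorem 3.1** (The weights that robustness requires). *Let $k\ge1$ and $c\ge3$ be integers and $\eta\in(0,1]$. Put $\kappa=\eta/(100k^2)$, let $\epsilon\le\kappa^2/32$, and put $\Gamma=c^{160\epsilon/\kappa}$. There is a distribution on at most $16c$ points, in dimension at most $c$, on which some linear classifier is $\epsilon$-robust everywhere, and for which*

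$$r_\infty\Big(W',\mathbf b';\frac{\epsilon}{2k+1-\eta}\Big)\ge1-\frac{\kappa}{32\,\Gamma\log_2c}\quad\Longrightarrow\quad\|W'\|_0\ge\kappa^4\,(c/\Gamma)^{1+1/k}.$$

*Proof.* **The data.** Let $N=2^m$ be the largest power of two less than $c$, so $N\ge c/2$. Index classes and features by $0,\dots,N$. Any further classes never occur and receive very negative biases. Set

$$\mathbf w_j=\kappa j\,\mathbf e_0+\mathbf 1_{(0,j]},\qquad b_j=0.$$

Then $d(i,j)=(1+\kappa)|i-j|$. The score of class $a$ exceeds that of class $a-1$ by the *slope* $\kappa x_0+x_a$.

Let $I=(i,j]$ be a dyadic subinterval of $(0,N]$, with left and right halves $I_-,I_+$ and sibling $I'$. Those that do not exist are taken to be empty. Define

$$\begin{aligned}\mathbf z^0&=\tfrac14(\mathbf 1_{(0,i]}-\mathbf 1_{(j,N]}),&\mathbf z^1&=\mathbf z^0+\tfrac14(\mathbf e_0-\kappa\mathbf 1_I),\\ \mathbf z^2&=\mathbf z^0+\tfrac18\mathbf 1_{I'},&\mathbf z^3&=\mathbf z^0+\tfrac14(\mathbf 1_{I_+}-\mathbf 1_{I_-}).\end{aligned}$$

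At each $\mathbf z^t$, the slopes are at least $1/8$ to the left of $I$ and at most $-1/8$ to its right. Within $I$ they have nonpositive partial sums and total zero.

Let $\tau=(1+2\kappa)\epsilon$. At $\mathbf z^t+(\tau/\kappa)\mathbf e_0$ every slope is raised by $\tau$, so class $j$ beats each class $l$ by at least $\tau|j-l|$. Label this point $j$. Symmetrically, label $\mathbf z^t-(\tau/\kappa)\mathbf e_0$ with $i$. By (1), the classifier is $\epsilon$-robust at all eight points. Give each of them probability $|I|/(8(m+1)N)$.

**What the data force.** Let $(W',\mathbf b')$ satisfy the hypothesis. Say that $I$ *passes* if $(W',\mathbf b')$ has the stated robust radius at all eight of its points. The failing intervals have total length at most $\kappa N/(2\Gamma)$. In particular, $(0,N]$ passes.

Write
$$\Delta_I=\mathbf w'_j-\mathbf w'_i,\qquad\Delta_I(J)=\sum_{a\in J}\Delta_I[a],\qquad u_I=\Delta_I[0]/\kappa.$$
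If $I$ passes, applying (1) to the two points next to $\mathbf z^t$ gives

$$|\Delta_I^T\mathbf z^t+b'_j-b'_i|+\frac{\epsilon\|\Delta_I\|_1}{2k+1-\eta}<\tau u_I.$$

Hence $u_I>0$ and

$$\|\Delta_I\|_1\le Ku_I,\qquad K:=(1+2\kappa)(2k+1-\eta)\le3k.\tag{2}$$

Comparing $t=1,2,3$ with $t=0$ shows that, with $\zeta=32\epsilon/\kappa\le\kappa$,

$$|\Delta_I(I)-u_I|,\quad|\Delta_I(I')|,\quad|\Delta_I(I_+)-\Delta_I(I_-)|\ \le\ \zeta u_I.\tag{3}$$

Grow a tree from $(0,N]$ by splitting an interval whenever it has two halves and both pass. The leaves of length greater than one have total length at most $\kappa N/\Gamma$.

If $I$ is split, then $\Delta_I=\Delta_{I_-}+\Delta_{I_+}$ and $u_I=u_{I_-}+u_{I_+}$. So (3) gives $|\Delta_I(I_\pm)-u_{I_\pm}|\le\zeta u_I$, and then $|u_{I_+}-u_{I_-}|\le3\zeta u_I$. Rescale the classifier so that $u_{(0,N]}=N$. Throughout the tree,

$$u_I\le(1+3\zeta)^m|I|\le\Gamma|I|,\qquad\text{and }u_{I_\pm}\ge u_I/3\text{ if $I$ is split}.$$

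**A sparse curve.** Traverse the leaves from left to right, spending time $u_I$ on $I=(i,j]$ and moving linearly from $\mathbf w'_i$ to $\mathbf w'_j$. By (2), this defines a curve $\mathbf v$ on $[0,N]$ that is $K$-Lipschitz in $l_1$.

Put $S=\Gamma\|W'\|_0/(\kappa N)$. At most $\kappa N/\Gamma$ columns have more than $S$ nonzeros. Call a time *light* if it lies in the closed time span of a unit leaf whose two end columns each have at most $S$ nonzeros. At light times $\mathbf v$ has at most $2S$ nonzeros. The other times have measure at most $3\kappa N$.

Fix $L\in[\Gamma,N]$ and consider the maximal tree intervals with $u_I\le L$. They are disjoint and satisfy $u_I\ge L/3$, so there are at most $3N/L$ of them. They cover all unit leaves, so $\sum u_I\ge(1-\kappa)N$.

For a feature $a$ in such an interval $I$, let $h_a$ be the increment of $v_a$ between the first and last light times in the span of $I$. Put $h_a=0$ if there is no such interval or no such time. By (3) and the Lipschitz bound,
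$$\sum_ah_a\ge(1-2\kappa)N-3\kappa KN.$$
At most $12SN/L$ of the $h_a$ are nonzero. Reset to zero all those below $\kappa L/S$, which loses at most $12\kappa N$. We obtain

$$\sum_ah_a\ge(1-23k\kappa)N,\qquad h_a\in\{0\}\cup[\kappa L/S,\ 3kL].\tag{4}$$

**Counting variation.** Suppose that $R:=(N/\Gamma)^{1/k}\ge3kS/\kappa^2$. Apply (4) at the scales $L_t=\Gamma R^t$, for $0\le t\le k$, to get numbers $h_{a,t}$. For fixed $a$, each nonzero $h_{a,t}$ is at most $\kappa$ times the next nonzero one. Hence $\max_th_{a,t}\ge(1-\kappa)\sum_th_{a,t}$.

The total variation of $v_a$ is at least $\max_th_{a,t}$. It is at least twice this if $v_a$ vanishes at both the first and last light times of $[0,N]$. At most $4S$ features fail to vanish there, and their $h_{a,t}$ with $t<k$ sum to at most $4S\cdot k\cdot3kN/R\le\kappa N$. Summing the variations gives

$$KN\ge(1-\kappa)\big[(2k+1)(1-23k\kappa)-\kappa\big]N\ge(2k+1-73k^2\kappa)N.$$

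But $K\le2k+1-\eta+6k\kappa$ and $\eta=100k^2\kappa$, a contradiction. Thus $S>\kappa^2R/(3k)$, and

$$\|W'\|_0>\frac{\kappa^3}{3k}(N/\Gamma)^{1+1/k}\ge\kappa^4(c/\Gamma)^{1+1/k}.\qquad\square$$

One might expect classes arranged in higher dimensions to be harder than classes on a path. In terms of the exponent, they are not.

**Theorem 3.2** (The weights that suffice). *For every integer $k\ge1$ and $\eta\in(0,1]$ there is a constant $C(k,\eta)$ with the following property. For every linear classifier $(W,\mathbf b)$ and every distribution, there is a matrix $W'$ with at most $C(k,\eta)\,c^{1/k+\eta}\epsilon^{-2}\log(2/\delta)$ nonzeros per column such that*

$$r_\infty\Big(W',\mathbf b;\frac{\epsilon}{2k-1+\eta}\Big)\ge r_\infty(W,\mathbf b;\epsilon)-\delta.$$

The proof is in the supplementary material. To compare the two theorems, let $S(c,K,\epsilon,\delta)$ be the least number of nonzero weights that always suffices for a linear replacement with $r_\infty(W',\mathbf b';\epsilon/K)\ge r_\infty(W,\mathbf b;\epsilon)-\delta$.

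**Corollary 3.1** (The staircase). *Fix $K\in(2k-1,2k+1)$ and let $\epsilon=\delta=(\log c)^{-2}$. As $c\to\infty$,*
$$S(c,K,\epsilon,\delta)=c^{1+1/k+o(1)}.$$

*Proof.* Apply both theorems with arbitrarily small fixed $\eta$, noting that $\Gamma\to1$. $\square$

We next give the tools behind the upper bound, and use them to treat the sparse end of the staircase. Classes with equal columns will receive equal replacements, so we may assume that $d$ is a metric.

Let $(X,\rho)$ be a finite metric space and $F:X\to\mathbb R^\Omega$. A *splitting* of $F$ is a finite family of *atoms* $f:X\to\mathbb R$, each attached to a coordinate $\omega_f$, such that $F-\sum_ff\,\mathbf e_{\omega_f}$ is constant. It has *stretch* $K$ and *load* $M$ if, for all $i,j$,

$$\sum_f|f(i)-f(j)|\le K\rho(i,j),\qquad\sum_{f:\,f(i)\ne0}\operatorname{Lip}(f)\le M.$$

**Lemma 3.1** (Sampling a splitting). *Suppose that $j\mapsto\mathbf w_j$ has a splitting over the metric $d$ with stretch $K\ge1$ and load $M\ge1$. For $0<\gamma<\epsilon$, there is $W'$ with $O(MK\gamma^{-2}\log(c/\delta))$ nonzeros per column and*
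$$r_\infty\Big(W',\mathbf b;\frac{\epsilon-\gamma}{K+\gamma}\Big)\ge r_\infty(W,\mathbf b;\epsilon)-\delta.$$

*Proof.* Discard constant atoms and let $s=3K\gamma^{-2}\log(5c/\delta)$. Keep each atom independently with probability $p_f=\min(1,s\operatorname{Lip}f)$. Set $\mathbf w'_j=\sum_{f\text{ kept}}f(j)\mathbf e_{\omega_f}/p_f$.

Fix $(\mathbf x,y)$ and $j\neq y$, and consider
$$(\mathbf w'_y-\mathbf w'_j)^T\mathbf x\qquad\text{and}\qquad\sum_{f\text{ kept}}|f(y)-f(j)|/p_f.$$
The first has mean $(\mathbf w_y-\mathbf w_j)^T\mathbf x$. The second bounds $\|\mathbf w'_y-\mathbf w'_j\|_1$ and has mean at most $Kd(y,j)$. In both sums, the random terms are bounded by $d(y,j)/s$ and the variance is at most $Kd(y,j)^2/s$. By Bernstein's inequality, each deviates by more than $\gamma d(y,j)$ with probability at most $2\delta/(5c)$.

By Chernoff's bound, a given column has more than $6sM$ nonzeros with probability at most $\delta/(5c)$. If any does, reset $W'=0$. By (1), each $\epsilon$-robust point therefore keeps the claimed radius with probability at least $1-\delta$. Average over the data. $\square$

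**Lemma 3.2** (Splitting by level). *Suppose that $g:X\to[0,\infty)$ satisfies $g(i)-g(j)\le\Lambda\rho(i,j)g(i)$ for all $i,j$. Then $g$ is a finite sum of atoms with $\sum_f|f(i)-f(j)|=|g(i)-g(j)|$ and $\sum_{f(i)\ne0}\operatorname{Lip}f\le4\Lambda g(i)$.*

*Proof.* For $m\in\mathbb Z$, let $f_m=(\min(g,2^{m+1})-2^m)^+$. These are nondecreasing functions of $g$ that sum to $g$, which gives the equality. The hypothesis passes to $\min(g,2^{m+1})$, so $\operatorname{Lip}f_m\le\Lambda2^{m+1}$. Also $f_m(i)\ne0$ only if $2^m<g(i)$, which gives the inequality. For all sufficiently negative $m$ we have $f_m=2^m1_{g>0}$, and these atoms can be merged into one. $\square$

To produce such functions, we use Gibbs distributions on $X$, where $|X|\le c$:

$$Z_i(\beta)=\sum_ze^{-\beta\rho(i,z)},\qquad\mu_i^\beta(z)=\frac{e^{-\beta\rho(i,z)}}{Z_i(\beta)},\qquad E_i(\beta)=\sum_z\mu_i^\beta(z)\rho(i,z).$$

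The function $E_i=-(\log Z_i)'$ is nonincreasing. The triangle inequality and integration give, respectively,

$$\mu_j^\beta\ge e^{-2\beta\rho(i,j)}\mu_i^\beta\ge(1-2\beta\rho(i,j))\mu_i^\beta,\qquad\int_0^\infty E_i(\beta)\,d\beta\le\log c.\tag{5}$$

**Theorem 3.3** (Accuracy is cheap). *For every linear classifier and distribution, there is $W'$ with $O(\epsilon^{-2}\log^2c\,\log(c/\delta))$ nonzeros per column such that $r_\infty(W',\mathbf b;\epsilon/(C\log c))\ge r_\infty(W,\mathbf b;\epsilon)-\delta$, where $C$ is an absolute constant.*

*Proof.* Take $\rho=d$ and $Q_\beta(i)=\sum_z\mu_i^\beta(z)\mathbf w_z$. For $t\in\mathbb Z$, coordinate $a$ of $Q_{2^{t+1}}-Q_{2^t}$ equals $g^+_{t,a}-g^-_{t,a}$, where

$$g^\pm_{t,a}(i)=\sum_{z,z'}\mu_i^{2^{t+1}}(z)\,\mu_i^{2^t}(z')\,(\mathbf w_z[a]-\mathbf w_{z'}[a])^\pm.$$

By (5), Lemma 3.2 applies with $\Lambda_t=6\cdot2^t$, and

$$\sum_{t,a,\pm}\Lambda_t\,g^\pm_{t,a}(i)\le12\sum_t2^tE_i(2^t)\le24\log c.$$

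The resulting atoms have stretch $48\log c$ and load $96\log c$. Use them for $-T\le t<T$. The remainder $\mathbf w_i-Q_{2^T}(i)+Q_{2^{-T}}(i)$ tends to a constant as $T\to\infty$. For large $T$, its coordinates can therefore serve as atoms whose Lipschitz constants sum to at most one. Apply Lemma 3.1 with $\gamma=\epsilon/2$. $\square$

### 3.2 Deep Neural Networks

A linear model must add its evidence from all scales into one score per class. A nonlinear model can compare classes at each scale separately, and this removes the loss. Below, a max-pooling unit returns the maximum of a prescribed set of units in the preceding layer. These sets may overlap or be singletons.

**Theorem 3.4** (Sparse nonlinear DNNs keep the radius). *For every linear classifier, every distribution and $0<\gamma<\epsilon$, there is a network $g$ with $O(c\,\gamma^{-2}\log^4\frac{c}{\gamma\delta})$ connections such that*
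$$r_\infty(g;\epsilon-\gamma)\ge r_\infty(W,\mathbf b;\epsilon)-\delta.$$
*It consists of an affine layer, a max-pooling layer, two ReLU layers and an affine output layer.*

*Proof.* Among classes with equal columns, keep one of largest bias. The others are never robust labels, and we give them the constant output $-1$. Let $\theta=\gamma/20$.

**Clusters.** For each scale $r\in\{2^\ell:\ell\in\mathbb Z\}$, join classes at distance less than $\theta r/c$, and call the connected components *blocks*. Each block has diameter at most $\theta r$. Choose a member of largest bias as its *leader*.

Let $X_r$ consist of the leaders within distance $3r$ of another leader. A fixed minimum spanning tree has an edge of length in $[\theta r/c,3r]$ leaving each of their blocks. Hence $\sum_r|X_r|=O(c\log(c/\gamma))$.

Cover $X_r$ by ball growing. Pick a remaining point $z$, and let $B_t$ be the set of remaining points within $3rt$ of it. Take the least $t\ge0$ with $|B_{t+1}|\le2|B_t|$. Output the *cluster* $B_{t+1}$, delete $B_t$, and repeat. The clusters have radius at most $3r\log_2(2c)$ and total size at most $2|X_r|$. Any two points at distance at most $3r$ share the cluster that is output when the first of them is deleted.

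**Scores.** For a cluster $Y$ of scale $r$ and centre $z$, and for $j\in Y$, define

$$\mathbf w_{Y,j}[a]=\lambda\Big\lfloor\frac{(\mathbf w_j-\mathbf w_z)[a]}{\lambda}+U_a\Big\rfloor,\qquad\lambda=\frac{\gamma^2r}{C_0\log(2c)\log\frac{c}{\gamma\delta}}.$$

Here the $U_a$ are independent and uniform on $[0,1)$, and $C_0$ is a large constant. Put $s_{Y,j}(\mathbf x)=\mathbf w_{Y,j}^T\mathbf x+b_j$.

Coordinate $a$ of $\mathbf w_{Y,i}-\mathbf w_{Y,j}$ is an unbiased rounding of $(\mathbf w_i-\mathbf w_j)[a]$ to an adjacent multiple of $\lambda$. It never has the opposite sign, and its variance is at most $\lambda|(\mathbf w_i-\mathbf w_j)[a]|$.

Fix $\mathbf x$. By the Bernstein and Chernoff bounds, the following hold with probability at least $1-\delta$. Every $\mathbf w_{Y,j}$ has $O(\gamma^{-2}\log^3\frac c{\gamma\delta})$ nonzeros, and for all $Y$ and $i,j\in Y$,

$$|(\mathbf w_{Y,i}-\mathbf w_{Y,j}-\mathbf w_i+\mathbf w_j)^T\mathbf x|\le\theta r,\qquad\|\mathbf w_{Y,i}-\mathbf w_{Y,j}\|_1\le d(i,j)+\theta r.\tag{6}$$

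If the sparsity bound fails, we use the zero network.

**Outputs.** For $l\in Y$, define the penalty

$$\pi_{Y,l}=\Big(\max_{i\in Y}s_{Y,i}-s_{Y,l}-4\theta r\Big)^+.$$

Let $-g_j$ be the sum of all $\pi_{Y,l}$ for which $l$ leads the block of $j$ at the scale of $Y$. The blocks of all scales form a nested family of partitions, so they are intervals in a suitable ordering of the classes. Each is a disjoint union of $O(\log c)$ dyadic intervals. The second ReLU layer has one unit per dyadic interval, which adds the penalties assigned to it, and each output reads $O(\log c)$ of these units. This gives the stated size.

**Robustness.** Suppose that (1) and (6) hold, and let $\|\mathbf x'-\mathbf x\|_\infty\le\epsilon-\gamma$. Write $j^*$ for the leader of the block of $j$ at scale $r$. If $y^*,l\in Y$, then $b_{y^*}\ge b_y$ gives

$$s_{Y,y^*}(\mathbf x')-s_{Y,l}(\mathbf x')\ge\epsilon d(y,l)-2\theta r-(\epsilon-\gamma)(d(y,l)+2\theta r)\ge\gamma d(y,l)-4\theta r.$$

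So every penalty charged to $y$ vanishes, and $g_y(\mathbf x')=0$.

For $j\ne y$, choose $r$ with $r\le d(y,j)<2r$. The leaders $y^*$ and $j^*$ are distinct and within $3r$ of each other, so they share a cluster $Y$. Since $d(y,j^*)\ge r/2$, we get $\pi_{Y,j^*}\ge\gamma r/2-8\theta r>0$. Hence $g_j(\mathbf x')<0$. Average over the data. $\square$

## 4 Consequences for Over-pruning

Table 1 collects the results for $\epsilon=\delta=(\log c)^{-2}$.

*Table 1: Worst-case cost of replacing a robust linear classifier.*

| Replacement | Fraction of the radius kept | Weights per class |
|---|---|---|
| Linear | fixed, in $(1/3,1)$ | $c^{1+o(1)}$ |
| Linear | fixed, in $(1/5,1/3)$ | $c^{1/2+o(1)}$ |
| Linear | fixed, in $(1/7,1/5)$ | $c^{1/3+o(1)}$ |
| Linear | $1/(C\log c)$ | $\operatorname{polylog}c$ suffices |
| Nonlinear DNN | fixed, below $1$ | $\operatorname{polylog}c$ suffices |

On the data of Theorem 3.1, over-pruning is unavoidable for linear models. Almost all the accuracy can be kept with $c\operatorname{polylog}c$ weights. Yet for any fixed $\alpha>0$ and large $c$, no training method keeps 34% of the radius on a $1-\delta$ fraction of the data with $c^{2-\alpha}$ weights.

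These statements are worst-case and asymptotic, and our constant $C(k,\eta)$ is very large. At fixed $\epsilon$, the lower bound loses $O_{k,\eta}(\epsilon)$ in the exponent. It tolerates an error probability of order $1/\log c$ at best. We do not settle the case of constant $\delta$, or the exponent exactly at the jumps.

## 5 Conclusions

For multi-class linear classifiers, the worst-case cost of $l_\infty$ robustness is a staircase with jumps at the reciprocals of the odd integers. Each additional scale of weights must be switched on while the previous scale is switched off, and this adds two to the factor by which the radius shrinks. Accuracy does not pay this cost. Neither does a sparse nonlinear network, which can keep the scales apart.

## Supplementary Material: Proof of Theorem 3.2

We will write the weights as a telescoping sum of $k$ differences between successively smoother maps. The original map occurs once, each of the $k-1$ intermediate maps occurs twice, and the last map is constant. This yields stretch close to $2k-1$, provided that smoothing barely increases the Lipschitz constant.

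Throughout, $\eta\in(0,1)$, norms are $l_1$ norms, and $(X,\rho)$ has at most $c$ points. Closed balls are written $B(i,r)$, and $C$ denotes constants depending only on $k$ and $\eta$. A map $G:X\to\mathbb R^\Omega$ is *$(r,M)$-tame* if

$$\sum_\omega\operatorname{Lip}\big(G_\omega|_{B(i,r)}\big)\le M\quad\text{for every }i.$$

A *cut map* is a map whose coordinates have the form $\lambda_\omega1_{S_\omega}$, with $\lambda_\omega>0$ and $S_\omega\subseteq X$.

### A Smoothing

**Lemma A.1** (Smoothing with Lipschitz constant near one). *Let $F$ be a $1$-Lipschitz cut map and $r>0$. There is a $(1+36\eta)$-Lipschitz, $(r,C)$-tame map $P$ with $\|P(i)-F(i)\|\le4c^{2\eta}r/\eta$ for all $i$.*

*Proof.* We use the following identity twice. Let $G=\sum_\xi\phi_\xi G_\xi$, where $(\phi_\xi)$ is a partition of unity on $X$. Given $i,j$, put $\pi_\xi=\min(\phi_\xi(i),\phi_\xi(j))$ and $t=1-\sum_\xi\pi_\xi$. Then

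$$\begin{aligned}G(i)-G(j)={}&\sum_\xi\pi_\xi\big(G_\xi(i)-G_\xi(j)\big)+t\big(F(i)-F(j)\big)\\&+\sum_\xi(\phi_\xi(i)-\pi_\xi)\big(G_\xi(i)-F(i)\big)-\sum_\xi(\phi_\xi(j)-\pi_\xi)\big(G_\xi(j)-F(j)\big).\end{aligned}\tag{7}$$

**Step 1: a crude smoothing.** Let $Q_\beta(i)=\sum_z\mu_i^\beta(z)F(z)$. Then $\|Q_\beta(i)-F(i)\|\le E_i(\beta)$. By (5) and (7),

$$\|Q_\beta(i)-Q_\beta(j)\|\le\big(1+2\beta E_i(\beta)+2\beta E_j(\beta)\big)\rho(i,j).$$

If $\beta r\le1$, the function $j\mapsto\mu_j^\beta(z)$ is $2e^2\beta\mu_i^\beta(z)$-Lipschitz on $B(i,r)$. Since $Q_\beta(j)-F(i)=\sum_z\mu_j^\beta(z)(F(z)-F(i))$, the Lipschitz constants of the coordinates of $Q_\beta$ on this ball sum to at most $15\beta E_i(\beta)$.

Let $Q$ be the average of $Q_\beta$ with $1/\beta$ log-uniform on $[r,c^\eta r]$. By (5), $\beta E_i(\beta)$ has mean at most $1/\eta$. So $Q$ is $(1+4/\eta)$-Lipschitz, is $(r,15/\eta)$-tame, and is everywhere within $r':=c^\eta r/\eta$ of $F$.

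**Step 2: local contractions.** For nonempty $A\subseteq X$, group the coordinates according to $S_\omega\cap A$, as in [10]. Let $\Pi_A$ be the linear map that redistributes the sum over each group in proportion to the weights $\lambda_\omega$. It is an $l_1$ contraction, and it fixes $F(a)$ for every $a\in A$. Hence $F_A=\Pi_AF$ is $1$-Lipschitz, and

$$\|F_A(i)-F(i)\|\le2\rho(i,A),\qquad\sum_\omega\operatorname{Lip}\big((F_A)_\omega\big)\le2^{|A|}.$$

The second bound holds because each group contributes at most one.

**Step 3: patching.** Let $T\ge2$ depend only on $\eta$, to be chosen below, and let $m=\lceil Te^{10T}\rceil$. For $s\in[r',c^\eta r']$ put $\beta=\eta/s$. Draw $z\sim\mu_i^\beta$, and let $A$ consist of $m$ independent samples from $\mu_z^\beta$. Denote the law of $A$ by $\nu_i$. By (5), $\nu_j\ge e^{-2\beta\rho(i,j)}\nu_i$. Define

$$\chi_A(i)=\min\{1,(2-\rho(i,A)/s)^+\},\qquad\phi_A(i)=\nu_i(A)\chi_A(i),$$

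$$P_s=\sum_A\phi_AF_A+\Big(1-\sum_A\phi_A\Big)Q,\qquad p_i(s)=\nu_i\{A:\rho(i,A)>s\}.$$

Every map with positive weight at $i$ is within $4s$ of $F$ there. The weight of $Q$ at $i$ is at most $p_i$.

For this partition of unity, $t$ in (7) is at most the total variation distance between $\nu_i$ and $\nu_j$, plus $\sum_A\min(\nu_i(A),\nu_j(A))|\chi_A(i)-\chi_A(j)|$. The function $\chi_A$ is $1/s$-Lipschitz and equals one within distance $s$ of $A$. Thus $t\le(2\eta+p_i+p_j)\rho(i,j)/s$, and (7) gives

$$\|P_s(i)-P_s(j)\|\le(1+4p_i/\eta+16\eta+8p_i+8p_j)\,\rho(i,j).\tag{8}$$

To check tameness, write $P_s=Q+\sum_A\phi_AG_A$. Here $G_A=F_A-Q$ is $(r,M_0)$-tame with $M_0=2^m+15/\eta$. On $U=B(i,r)$ we have $\phi_A\le e^2\nu_i(A)$ and $\operatorname{Lip}\phi_A\le3e^2\nu_i(A)/s$. If $\phi_A$ is nonzero at some point of $U$, then $\|G_A\|\le5s$ at that point, so
$$\sum_\omega\sup_U|(G_A)_\omega|\le5s+2rM_0.$$
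Since $r\le s$, the product rule and summation over $A$ show that $P_s$ is $(r,C)$-tame.

**Step 4: most scales are good.** Let $P$ be the average of $P_s$ with $s$ log-uniform on $[r',c^\eta r']$. It has the required tameness and distance from $F$. By (8), it remains to show that $p_i(s)$ has mean at most $\eta^2$ for each $i$.

Put
$$\psi(s)=\log\frac{Z_i(\eta/(2s))}{Z_i(T/s)}=\int_{\eta/(2s)}^{T/s}E_i(u)\,du.$$
By Fubini's theorem and (5), $\psi$ has mean at most $\log(2T/\eta)/\eta$. So $\psi(s)\le T/2$ except with probability at most $2\log(2T/\eta)/(\eta T)$.

Fix such an $s$ and write $Z=Z_i(\beta/2)$. Then $e^{-T/2}Z\le Z_i(\beta)\le Z$, and

$$e^{-T/2}Z\le Z_i(T/s)\le|B(i,s)|+e^{-T+1/2}Z.$$

As $T\ge2$, this gives $|B(i,s)|\ge e^{-T}Z$. Hence $\mu_i^\beta(B(i,s))\ge e^{-T-1}$.

The sampled point $z$ satisfies $\beta\rho(i,z)>4T$ with probability at most $e^{-2T}Z/Z_i(\beta)\le e^{-T}$. For every other $z$, (5) gives $\mu_z^\beta(B(i,s))\ge e^{-10T}$, so $A$ misses $B(i,s)$ with probability at most $e^{-T}$.

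The mean of $p_i$ is therefore at most $2e^{-T}+2\log(2T/\eta)/(\eta T)$. This is at most $\eta^2$ for large $T$. $\square$

### B Bounded Aspect Ratio

**Lemma B.1** (Splitting a tame map). *Let $H$ be $(r,M)$-tame, with $M\ge1$ and $\|H(i)\|\le R$ for all $i$. Then $H$ has a splitting with stretch $\operatorname{Lip}H+\eta$ and load $O\big(M+MR\log(2c)/(\eta r)\big)$.*

*Proof.* Put $\beta=2\log(2c)/r$ and

$$V_\omega(i)=\sum_z\mu_i^\beta(z)\operatorname{Lip}\big(H_\omega|_{B(z,r)}\big).$$

Then $\sum_\omega V_\omega(i)\le M$, and (5) gives $V_\omega(i)-V_\omega(j)\le2\beta\rho(i,j)V_\omega(i)$. Since $\mu_i^\beta(B(i,r/2))\ge1/2$, we also have
$$|H_\omega(i)-H_\omega(j)|\le2V_\omega(i)\rho(i,j)\quad\text{when }\rho(i,j)\le r/2.$$

Let $\sigma=\eta/(8\beta M)$, and write $H_\omega=g^+_\omega-g^-_\omega$ with $g^\pm_\omega=(H_\omega)^\pm+\sigma V_\omega$. These functions satisfy the hypothesis of Lemma 3.2 with $\Lambda=2/\sigma+2\beta$. For $\rho(i,j)\le r/2$ this follows from the preceding bounds, and otherwise $\Lambda\rho(i,j)\ge1$.

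The resulting stretch is at most $\operatorname{Lip}H+8\sigma\beta M=\operatorname{Lip}H+\eta$. The load is at most $4\Lambda(R+2\sigma M)$. $\square$

**Proposition B.1.** *Suppose that the ratio of the largest to the smallest nonzero distance in $X$ is at most $D$. Every $1$-Lipschitz cut map $F$ has a splitting with stretch $K_0=(2k-1)(1+36\eta)+k\eta$ and load $CD^{1/k}c^{2\eta}\log(2c)$.*

*Proof.* Rescale $\rho$ and $F$ so that the nonzero distances lie in $[1,D]$. Put $r_t=\frac12(2D)^{t/k}$. Let $P_0=F$, which is $(r_0,0)$-tame because balls of radius $1/2$ are singletons. For $0<t<k$, obtain $P_t$ from Lemma A.1 at radius $r_t$. Let $P_k$ be constant, equal to any one value of $F$.

Then $F-P_k=\sum_{t<k}(P_t-P_{t+1})$. The $t$-th difference is $(r_t,C)$-tame and has norm at most $Cc^{2\eta}r_{t+1}$. The Lipschitz constants of the differences sum to at most $(2k-1)(1+36\eta)$. Apply Lemma B.1 to each difference. $\square$

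### C General Weights

*Proof of Theorem 3.2.* **Cuts.** For each feature $a$, sort the distinct values of $\mathbf w_j[a]$. Each gap between consecutive values defines a coordinate $\omega$: let $\lambda_\omega$ be its length and $S_\omega$ the set of classes above it. The resulting cut map $F$ satisfies $\|F(i)-F(j)\|=d(i,j)$. A splitting of $F$ becomes a splitting of $j\mapsto\mathbf w_j$ when each atom is attached to the feature that its cut came from.

Let $\Delta_\omega$ be the distance between $S_\omega$ and its complement. A minimum spanning tree $\mathcal T$ has an edge of exactly this length crossing the cut. Therefore

$$\sum_\omega\frac{\lambda_\omega}{\Delta_\omega}\le\sum_{\{i,j\}\in\mathcal T}\frac{\|F(i)-F(j)\|}{d(i,j)}=c-1.\tag{9}$$

**Groups.** Let $F^\ell$ consist of the coordinates with $2^\ell\le\Delta_\omega<2^{\ell+1}$. By (9), their total weight is at most $2(c-1)2^\ell$. Write $i\sim_\ell j$ if $i$ and $j$ are joined by a chain of steps shorter than $2^\ell$, and call the equivalence classes *$\ell$-components*. The map $F^\ell$ is constant on each of them. Define

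$$\rho_\ell(i,j)=\|F^\ell(i)-F^\ell(j)\|+\eta2^\ell\,1_{i\not\sim_\ell j}.$$

This is a metric on the $\ell$-components, with nonzero distances in $[\eta2^\ell,2c2^\ell]$. Since $i\not\sim_\ell j$ implies $d(i,j)\ge2^\ell$, we have $\rho_\ell\le2d$ and $\sum_\ell\rho_\ell\le(1+2\eta)d$.

Proposition B.1 splits each nonempty $F^\ell$ over $\rho_\ell$, with stretch $K_0$ and load $M_1=Cc^{1/k+2\eta}\log(2c)$.

**Localization.** We now ensure that each class receives load from few groups. Let $q=\lceil\log_2(8c/\eta)\rceil$. In each $(\ell+q)$-component $Y$, choose a class $o_Y$ from a largest $\ell$-component inside $Y$. Replace every atom $f$ of $F^\ell$ by the atoms $(f-f(o_Y))1_Y$, one for each $Y$.

The part of $F^\ell$ left over equals $F^\ell(o_Y)$ on $Y$. Its coordinate $\omega$ is $\lambda_\omega2^{-\ell-q}$-Lipschitz for $d$. By (9), these constants sum to at most $2^{1-q}c\le\eta$ over all groups. We use the leftover coordinates as additional atoms.

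For the stretch, fix $i,j$. If $i\sim_{\ell+q}j$, the localized atoms of group $\ell$ contribute at most $K_0\rho_\ell(i,j)$. Otherwise $2^{\ell+q}\le d(i,j)$, and they contribute at most $4K_0c2^\ell$. Contributions of the second kind sum to at most $\eta K_0d(i,j)$. The total stretch is thus at most

$$K=(1+3\eta)K_0+\eta=2k-1+O(k\eta).$$

For the load, note that $\rho_\ell\le2d$ and $2^q\ge2c$. So the $d$-Lipschitz constant of a localized atom is at most twice the $\rho_\ell$-Lipschitz constant of $f$. The atom is nonzero at $j\in Y$ only if $f(j)\ne0$ or $f(o_Y)\ne0$. Group $\ell$ therefore contributes at most $4M_1$ at $j$.

It contributes nothing if $j\sim_\ell o_Y$. Otherwise, the $(\ell+q)$-component of $j$ is at least twice as large as its $\ell$-component. This happens for at most $\log_2c$ values of $\ell$ in each residue class modulo $q$. The total load is at most

$$4M_1q\log_2c+1\le Cc^{1/k+2\eta}\log^3(2c).$$

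Finally, apply Lemma 3.1 with $\gamma=\eta\epsilon$. This gives radius at least $(1-\eta)\epsilon/(K+\eta)$, with at most $Cc^{1/k+3\eta}\epsilon^{-2}\log(2/\delta)$ nonzeros per column. Replacing $\eta$ by a sufficiently small multiple of $\eta/k$ proves the theorem. $\square$
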